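# Exact limits of random forest kernel balancing for high dimensional binary covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

De and Huling (2025) balance covariates with the kernel of a random forest grown jointly on treatment and outcome. We determine how much confounding such weights remove as the dimension $p$ grows. The covariates are independent fair signs, a binary treatment and a binary outcome depend on a fixed number of them, and greedy trees of a prescribed depth are grown on a separate sample. We assign a combinatorial cost to each configuration of the relevant covariates. The weights cannot outperform the projection of the inverse propensity score onto the configurations whose cost is at most the base-$p$ logarithm of an effective leaf size. This lower bound holds for every rule that scores candidate splits one at a time. It requires either a non-negligible ridge penalty, or enough deep trees with at most $p/\log^4p$ candidates per node. In the second regime, subsampled CART forests attain the bound under a condition that is automatic when the product of treatment and outcome is added to the response. This gives the exact sample size exponent for every propensity score in the model. With $\sqrt p$ candidates per node, for example, a logistic propensity score with $s$ active covariates requires $p^{s/2+o(1)}$ observations.

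## 1 Introduction

Weighting estimators of causal effects work only if the weights balance the functions of the covariates that drive confounding. With many covariates, few functions can be balanced well, so some must be given priority. Kernel balancing methods set these priorities through the kernel (Kallus, 2020; Hirshberg and Wager, 2021).

The kernel may be fixed in advance or learned from data. De and Huling (2025) learn it by growing a random forest on treatment and outcome together and recording how often two units share a leaf. Shen et al. (2025) use forests grown on the outcome. Theorem 3.2 of De and Huling states that a universal kernel yields weights that converge in $L_2$ to normalized inverse propensity scores, and their Proposition 2 links universality to small leaves. Dagdoug et al. (2025) study universality of forest kernels further. These results keep the dimension fixed. They do not say what sample size is needed when $p$ is large, whether a better splitting rule would help, or what is gained by using both responses.

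Two lines of high dimensional theory come close to these questions. For fixed inner-product kernels, ridge regression behaves like a projection onto low degree polynomials (Ghorbani et al., 2021; Mei et al., 2022). For uniform binary covariates, Tan et al. (2024) show that greedy trees and forests need exponentially many observations unless the regression function has the merged-staircase property of Abbe et al. (2022). The first line does not cover kernels learned by greedy splitting. The second concerns averaged tree predictions. Its conclusion does not transfer to balancing, which can exploit a vanishing fraction of well-placed leaves.

We answer the three questions in the binary covariate setting of Tan et al., for trees split on the empirical data. Suppose that $p^\gamma$ candidates are drawn at each node. We charge $1-\gamma$ for a split on a relevant covariate that is associated with the response in the current node, and $1$ for a split on one that is not. An effective leaf size of $p^\alpha$ then acts as a budget of $\alpha$. Under the tuning conditions of Section 3.2, no rule that scores candidates one at a time can exceed this budget (Theorem 3.1). Under the further conditions of Section 3.3, CART uses all of it (Theorem 3.2). Together these results give an exact threshold for consistent estimation of the average treatment effect (Theorem 3.3).

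Two consequences hold under the respective conditions. If $\gamma<1$ and the leaves are small, the weights become uniform at every polynomial sample size and for every penalty, so they remove no confounding. On the other hand, growing the forest on both responses can save an arbitrarily large power of $p$ relative to either response alone.

The proofs borrow three ideas. Tan et al. (2024) compare an undetectable covariate with null covariates along a root-to-leaf path, for general marginal splitting rules. Liang and Rakhlin (2020) and Ghorbani et al. (2021) observe that the high degree part of a kernel acts as a ridge penalty. Hirshberg and Wager (2021) analyze balancing weights by comparison with oracle weights. The main new step shows that, although all trees share one training sample, their rare successful leaves cover the covariate space evenly enough to be used for balancing.

## 2 Preliminaries

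### 2.1 Assumptions and notation

Let $X=(X^1,\dots,X^p)$ have the uniform law $P$ on $\{-1,1\}^p$, and let $A,Y\in\{0,1\}$. The conditional law of $(A,Y)$ given $X$ depends only on $X^J$, for an unknown set $J$ of $s$ *relevant* coordinates. This law does not change with $p$ and gives positive probability to all four values. The other coordinates are *null*.

Write $\pi(x)=\Pr(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. We assume SUTVA and no unmeasured confounding, so the average treatment effect is $\tau=E\{\mu_1(X)-\mu_0(X)\}$.

Let $\bar\pi_a=\Pr(A=a)$, and let $P_a$ be the law of $X$ given $A=a$, with inner product $\langle\cdot,\cdot\rangle_a$ and norm $\|\cdot\|_a$. The normalized inverse propensity score is
$$w_a^*(x)=\frac{dP}{dP_a}(x)=\frac{\bar\pi_a}{\Pr(A=a\mid X=x)}.$$
Weights are computed on an i.i.d. *weighting sample* of size $n$. Its arms are $S_a=\{i:A_i=a\}$, with $n_a=|S_a|$. We write $\langle f,g\rangle_{n,a}=n_a^{-1}\sum_{i\in S_a}f_ig_i$, where functions are evaluated at $X_i$. Throughout, $L=\log p$, $\chi_I(x)=\prod_{j\in I}x^j$, and limits are taken as $p\to\infty$.

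### 2.2 Forest kernels and balancing weights

The forest is grown on an independent i.i.d. *training sample* of any size. Its response $R$ is a fixed vector of nonconstant functions of $(A,Y)$. De and Huling use $R=(A,Y)$.

Each tree first draws multiplicities for the training units, independently of the data. This covers the bootstrap, subsampling and no resampling. Units with positive multiplicity are *in-bag*. Nodes are subcubes, and every node of depth less than $k$ is split. At a node, $q$ free coordinates are drawn uniformly as candidates, or all of them if fewer remain. The candidate with the highest score is chosen, with ties broken at random.

A *splitting rule* is any score that is computed in the same way for each candidate $j$ from:

- the node and the set of training units in it;
- the training responses and the multiplicities;
- the values of $X^j$ on the in-bag units in the node.

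The *CART rule*, which De and Huling use, is the decrease in the summed variances of the standardized responses:
$$\frac{N_+N_-}{(N_++N_-)^2}\,\|\bar R_+-\bar R_-\|^2 .$$
Here $N_\pm$ and $\bar R_\pm$ are the sizes and standardized response means of the two children. The score is zero if a child is empty.

Given the training sample, $m$ trees are grown independently, and $K_m(x,x')$ is the fraction in which $x$ and $x'$ share a leaf. We allow $m=\infty$, and write $E_T$ for expectation over a tree given the training sample. In arm $a$, the weights $\hat w$ minimize
$$\mathrm{MMD}_{K_m}^2(w)+\frac\lambda2\sum_{i\in S_a}w_i^2\qquad\text{subject to}\quad\sum_{i\in S_a}w_i=n_a, \tag{1}$$
where
$$\mathrm{MMD}_K^2(w)=\sum_{i,l=1}^n d_id_lK(X_i,X_l),\qquad d_i=\frac{w_i1\{i\in S_a\}}{n_a}-\frac1n .$$
This is the objective of De and Huling, with the sample splitting they recommend. The estimator is $\hat\tau=\langle\hat w,Y\rangle_{n,1}-\langle\hat w,Y\rangle_{n,0}$.

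## 3 Main results

### 3.1 The cost of reaching a confounding structure

A *cell* is a subcube that fixes only relevant coordinates. A *step* $(B,j)$ splits a cell $B$ on a free coordinate $j\in J$. The step is *blind* if $X^j$ and $R$ are independent given $X\in B$, and *informative* otherwise.

**Definition 3.1.** Fix $\gamma\in[0,1]$. A blind step costs $1$ and an informative step costs $1-\gamma$. The cost $c(B)$ is the least total cost of a sequence of steps that leads from the whole cube to $B$. For real $\alpha$, let
$$V_\alpha=\operatorname{span}\big(\{1\}\cup\{1_B:c(B)\le\alpha\}\big).$$
Let $w_{a,\alpha}$ be the projection of $w_a^*$ onto $V_\alpha$ in $L_2(P_a)$, and let $\Delta_a=\|w_a^*-w_{a,\alpha}\|_a$.

As a toy example, take $R=A$ and $\pi(x)=1/2+x^1x^2/4$. The first relevant split is blind and the second is informative. The four cells that fix both coordinates therefore cost $2-\gamma$. For $\alpha<2-\gamma$ we have $w_{a,\alpha}\equiv1$, and for larger $\alpha$ we have $w_{a,\alpha}=w_a^*$.

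### 3.2 A lower bound for every splitting rule

All tuning parameters are deterministic sequences.

**Condition 1:** $n=p^{\nu+o(1)}$ with $0<\nu<\infty$, $q=p^{\gamma+o(1)}$, $k=O(L)$ and $\lambda\ge0$. For some real $\alpha$, the *effective leaf size* satisfies
$$\frac{n2^{-k}}{1+n^2\lambda}=p^{\alpha+o(1)}.$$

**Condition 2a:** $n^2\lambda\to\infty$.

**Condition 2b:** $\liminf k/L>0$, $q\le p/L^4$, and $m\ge(1+n2^{-k})L^5$.

Condition 2a allows any number of trees and candidates, including $q=\lfloor p/3\rfloor$. Condition 2b allows any penalty, including $\lambda=0$.

**Theorem 3.1.** *Suppose that Condition 1 and either Condition 2a or 2b hold. For every splitting rule, resampling scheme and training sample size, and for $a=0,1$,*
$$\|\hat w\|_{n,a}\le\|w_{a,\alpha}\|_a+o_P(1),\qquad\langle\hat w,\,w_a^*-w_{a,\alpha}\rangle_{n,a}=o_P(1).$$
*Consequently, $\|\hat w-w_a^*\|_{n,a}\ge\Delta_a-o_P(1)$.*

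The sample size enters the bound only through the effective leaf size. More data do not help if they are spent on deeper trees.

**Proposition 1.** *Suppose that $\gamma<1$, Condition 2b holds, and Condition 1 holds at $\lambda=0$ with $\alpha<1-\gamma$. For every splitting rule, uniformly over $\lambda\ge0$,*
$$\|\hat w-1\|_{n,a}\to0,\qquad\hat\tau\to E(Y\mid A=1)-E(Y\mid A=0)$$
*in probability.*

For instance, take $q=\lfloor\sqrt p\rfloor$, leaves of bounded expected size, and at least $L^6$ trees. At every polynomial sample size, the method is then asymptotically the unadjusted comparison. This holds even with one strong confounder and even if $\lambda$ is tuned on the data.

### 3.3 The exact limit of the weights

**Condition 3:** The CART rule is used. Each tree is grown on a subsample of a fixed size at least $p^{c_0}$, for some $c_0>0$, drawn without replacement. This may be the whole training sample. Every informative step $(B,j)$ changes the mean of the response, that is, $E(X^jR\mid X\in B)\ne0$.

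The last requirement is automatic for $R=A$, $R=Y$ and $R=(A,Y,AY)$, because the mean of each of these responses determines its law. For $R=(A,Y)$, it excludes only steps that change the mean of $AY$ while changing the mean of neither $A$ nor $Y$.

**Theorem 3.2.** *Suppose that Conditions 1, 2b and 3 hold, and that $w_{0,\alpha},w_{1,\alpha}\in V_{\alpha'}$ for some $\alpha'<\alpha$. The last assumption fails for at most finitely many $\alpha$. Then, in probability,*
$$\|\hat w-w_{a,\alpha}\|_{n,a}\to0,\qquad\hat\tau\to\tau_\alpha:=\langle w_{1,\alpha},\mu_1\rangle_1-\langle w_{0,\alpha},\mu_0\rangle_0 .$$

Thus the lower bound of Theorem 3.1 is attained. A step that is blind for $(A,Y)$ is blind for every response. In the setting of Theorem 3.2, CART with $R=(A,Y,AY)$ therefore gives the least limiting error in the weights among all responses and splitting rules with the same tuning. The same is true of the rule of De and Huling whenever it satisfies Condition 3.

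### 3.4 The threshold for estimating the treatment effect

Fix a nonconstant propensity score $\pi$. Let $\kappa$ be the least $\alpha$ for which $w_0^*,w_1^*\in V_\alpha$ when costs are computed with $R=A$. It depends only on $\pi$ and $\gamma$. For $0<\varepsilon<\min_x\min\{\pi(x),1-\pi(x)\}$, consider the outcome model
$$\mu_1(x)=\frac{\varepsilon}{\pi(x)},\qquad\mu_0(x)=1-\frac{\varepsilon}{1-\pi(x)}. \tag{2}$$

**Theorem 3.3.** *Suppose that Condition 1 holds.*

*(a) Let $\alpha<\kappa$, and suppose that Condition 2a or 2b holds. Under (2), for every response and splitting rule,*
$$\tau-\hat\tau\ge\varepsilon(\Delta_0^2+\Delta_1^2)-o_P(1).$$
*Here $\Delta_0$ and $\Delta_1$ are computed with $R=A$, and $\Delta_0^2+\Delta_1^2>0$.*

*(b) Let $\alpha>\kappa$, and let $A$ be a component of $R$. For every outcome model, if Conditions 2b and 3 hold, then $\|\hat w-w_a^*\|_{n,a}\to0$ and $\hat\tau\to\tau$ in probability.*

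Since $\alpha\le\nu$, part (a) applies whenever $\nu<\kappa$. If $\nu>\kappa$, then $\lambda=0$ and $k=\lceil cL\rceil$ with a small $c>0$ give $\alpha>\kappa$. Under the stated conditions, the sample size needed against the worst outcome model is therefore exactly $p^{\kappa+o(1)}$.

## 4 Examples

### 4.1 Model 1: Logistic treatment assignment

Let $\operatorname{logit}\pi(x)=\beta_0+\sum_{j\in J}\beta_jx^j$, with $\beta_j\neq0$ for all $j\in J$. Strict monotonicity in each coordinate makes every step informative for $A$. The coefficient of $\chi_J$ in $1/\pi$ is a nonzero multiple of $\prod_{j\in J}\sinh\beta_j$, so cells that fix all of $J$ are needed. Hence
$$\kappa=s(1-\gamma).$$
With $\sqrt p$ candidates per node, each active covariate multiplies the required sample size by about $\sqrt p$.

### 4.2 Model 2: A pure interaction

Let $\pi=1/2+\chi_J/4$. For $R=A$, a step is informative only when it fixes the last free coordinate of $J$. Since $w_a^*$ is a nonconstant affine function of $\chi_J$,
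$$\kappa=s-\gamma .$$
For $s\ge2$, the predictions of a greedy forest need exponentially many observations to learn this function (Tan et al., 2024). Balancing with the forest kernel needs only polynomially many.

### 4.3 Model 3: Joint and separate forests

Let $s\ge3$ be odd, let $Z_j=x^1\cdots x^j$, and set
$$u=\sum_{j\le s,\ j\text{ odd}}2^{-j}Z_j,\qquad v=2^{-s}Z_s+\sum_{j<s,\ j\text{ even}}2^{-j}Z_j ,$$
with $j\ge1$ in both sums. For a sufficiently small $\delta>0$, depending only on $s$, let
$$\Pr(A=a,Y=y\mid X=x)=\tfrac14\{1+\delta(2a-1)u(x)+\delta(2y-1)v(x)\}.$$
All three responses below satisfy the last requirement of Condition 3.

**Proposition 2.** *Suppose that Conditions 1, 2b and 3 hold. Apart from finitely many values of $\alpha$, the estimator $\hat\tau$ is consistent in Model 3 if and only if*

- $\alpha>s(1-\gamma)$, *when $R=(A,Y)$;*
- $\alpha>s-\gamma(s+1)/2$, *when $R=A$ or $R=Y$.*

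Treatment and outcome take turns revealing the next covariate. Joint splitting thus reduces the required sample size by a factor of $p^{\gamma(s-1)/2+o(1)}$.

### 4.4 Comparison with the Gaussian kernel

For every model in Section 2.1, the kernel $\exp(-\|x-x'\|^2/p)$ with $n^2\lambda=L$ gives consistent weights when $\nu>s$ (Section S5). A well-tuned forest can succeed with far fewer observations. The small-leaved forests of Proposition 1, however, fail at polynomial sample sizes at which this fixed kernel succeeds.

## 5 Discussion

In the setting studied here, convergence of forest kernel weights to the inverse propensity score extends to growing dimension when the effective leaf size exceeds an explicit power of $p$, and fails below that power. The results support joint splitting on treatment and outcome. They also favor large leaves and many candidates per node.

The lower bound concerns this class of methods and is not information-theoretic, since an exhaustive search can find the relevant coordinates. It does not cover trees that are grown sequentially or reweighted after fitting. It also leaves open the case in which Conditions 2a and 2b both fail, such as $\lambda=0$ with $q$ proportional to $p$. The matching upper bound is proved for subsampling, but not for the bootstrap. Dependent or continuous covariates and data-dependent stopping rules would need further arguments.

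## Supplementary Material

We always take $p$ sufficiently large. There are $\exp\{O(L^2)\}$ subcubes of depth $O(L)$, and we use this count in union bounds.

For each tree, draw in advance a candidate set for every subcube $C$ and an independent uniform tie-breaker for every pair $(C,j)$. *Column $j$* means the training values of $X^j$. Revealing a column also reveals its tie-breakers.

Let $U_{C,j}$ be the conditional probability that a fresh column of fair signs, with a fresh tie-breaker, would beat $j$ at $C$. If $l$ beats $j$, then $U_{C,l}\le U_{C,j}$. The randomized probability integral transform gives the following fact.

**(U)** Condition on information that determines the responses, the multiplicities, the node $C$ and the units in it. If the entries of column $j$ on those units are still independent fair signs, with an independent tie-breaker, then $U_{C,j}$ is conditionally uniform on $[0,1]$.

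This applies, independently, to all unrevealed null columns. It also applies to a blind step $(B,j)$ at a node $C\subseteq B$, provided that the only relevant columns revealed are those fixed by $B$.

### S1. Expensive cells are rarely reached

Let $B_T(x)$ be the cell obtained from the leaf of $x$ by dropping its null constraints.

**Lemma 1.** *Under Condition 1, for every splitting rule and every cell $B$,*
$$\Pr\{B_T(x)=B\}\le p^{-c(B)+o(1)}$$
*uniformly in $x$. The probability is over the training sample and the tree.*

*Proof.* Let $\eta=\min(1,L^4/q)$. We first show that, outside an event of probability $e^{-L^3}$, the winner $j$ at every subcube $C$ of depth less than $k$ has $U_{C,j}\le\eta$. This is trivial if $\eta=1$. Otherwise $C$ has at least $q/2$ null candidates. By (U), all their $U$-values exceed $\eta$ with probability at most $e^{-L^4/2}$. A union bound proves the claim.

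Let $x\in B$. A *schedule* assigns distinct depths to the coordinates fixed by $B$. There are at most $(k+1)^s$ schedules. Fix one, and list these coordinates as $j_1,\dots,j_r$ in order of depth.

Define an auxiliary path toward $x$. At a scheduled depth it splits on the scheduled coordinate. At any other depth it splits on the best null candidate, or on the first free null coordinate if there is no null candidate. If $B_T(x)=B$ and the true path follows the schedule, then the two paths coincide. Outside the exceptional event, each $j_i$ is then a candidate at its auxiliary node $C_i$, and $U_{C_i,j_i}\le\eta$ if the step is blind.

Condition on the responses, the multiplicities, all null columns, columns $j_1,\dots,j_{i-1}$, and the candidate sets at smaller depths. This determines $C_i$ and whether the earlier requirements hold. The candidate set at $C_i$ is still uniform and independent of column $j_i$. The $i$th requirement therefore has conditional probability at most $2q/p$ for an informative step. By (U), it has conditional probability at most $2q\eta/p\le2L^4/p$ for a blind step.

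The product of these bounds is at most $p^{-c(B)+o(1)}$. Summing over schedules and adding $e^{-L^3}$ completes the proof. ∎

Let $h$ be a fixed function of $x^J$ that is orthogonal to $V_\alpha$ in $L_2(P)$. For one tree,
$$\sum_{\text{leaves }C}\Big(\int_Ch\,dP\Big)^2=2^{-k}\int\big[E\{h(X)\mid X\in B_T(x)\}\big]^2\,dP(x).$$
The integrand vanishes unless $c(B_T(x))>\alpha$, and there are finitely many cells. Put
$$\bar\zeta=\frac n{1+n^2\lambda}=2^kp^{\alpha+o(1)}.$$
Lemma 1 and Markov's inequality give, for every sequence $m\le\infty$,
$$\bar\zeta\iint h(x)K_m(x,x')h(x')\,dP(x)\,dP(x')=o_P(1). \tag{3}$$

### S2. Cheap cells are reached evenly

We use the Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9). For a function $W$ of independent fair signs and $0\le\delta\le1$, it states that $\sum_I\delta^{|I|}\widehat W(I)^2\le\|W\|_{1+\delta}^2$, where $\widehat W(I)=E(W\chi_I)$.

**Lemma 2.** *Let $N$ and $N'$ be finite sets of units, each unit having a type. Suppose that, for every type, $O=N\cap N'$ contains at most a fraction $\delta\le1$ of the units of that type in $N$, and likewise in $N'$. Give all units independent fair signs. Let $W$ and $W'$ be functions of the signs on $N$ and $N'$, respectively. Suppose that both take values in $[0,b]$, have mean one, and are invariant under type-preserving permutations. Then $E(WW')\le b^{2\delta}$.*

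*Proof.* Let $W_O$ be the conditional mean of $W$ given the signs on $O$. Let $\tilde O$ be the image of $O$ under a uniform type-preserving permutation of $N$. Then $\Pr(I\subseteq\tilde O)\le\delta^{|I|}$, and invariance gives
$$EW_O^2=\sum_{I\subseteq O}\widehat W(I)^2=\sum_I\widehat W(I)^2\Pr(I\subseteq\tilde O)\le\|W\|_{1+\delta}^2\le b^{2\delta}.$$
The same bound holds for $W'$. Since $E(WW')=E(W_OW'_O)$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3.** *Suppose that Conditions 1, 2b and 3 hold, and let $B$ be a cell. There is a function $f_T$, determined by the training sample and the randomness of the tree and constant on its leaves, such that*
$$0\le f_T\le p^{c(B)+o(1)},\qquad E\|E_Tf_T-1_B\|_{L_2(P)}^2\to0 .$$

*Proof.* Take a cheapest order $j_1,\dots,j_r$ for $B$, and suppose that it has $b$ blind steps. Then $c(B)=r-\gamma(r-b)$. Put $t=\lceil L/\sqrt{\log L}\rceil$, so that $t+r\le k$. We use paths that make $t$ null splits before they split on $j_1,\dots,j_r$. The null splits make different paths use nearly disjoint training units.

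*Step 1: a good event.* Let $\omega$ denote the subsample and tie-breakers of the tree. Let $\mathcal E$ be the event, determined by $\omega$ and the training sample, that the following three statements hold.

1. At every subcube $C$ of depth less than $k$, at most $p/(4q)$ free null coordinates have $U_{C,j}\le1/(8q)$.
2. For every subcube of depth at most $2t+s$ and every value of $R$, the number of in-bag units in the subcube with that value is within a factor $1\pm1/L$ of its expectation.
3. The sample variances used for standardization are within a factor two of their population values.

By (U), each count in statement 1 is dominated by a binomial variable with mean $p/(8q)\ge L^4/8$. Each count in statement 2 is binomial with mean at least $p^{c_0-o(1)}$. Chernoff bounds, Hoeffding's inequality for statement 3, and a union bound give $\Pr(\mathcal E^c)\le e^{-L^3}$.

*Step 2: construction.* Let $\mathcal L$ be the set of $t$-tuples of distinct null coordinates, so that $|\mathcal L|\ge(p/2)^t$. For $x\in B$ and $\ell\in\mathcal L$, consider the deterministic path toward $x$ that splits on $\ell_1,\dots,\ell_t,j_1,\dots,j_r$. Define
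$$Z(x,\ell,\omega)=\prod 8q\,1\{U_{C,j}\le1/(8q)\},$$
where the product runs over the $t$ null splits and $b$ blind splits $(C,j)$ of this path.

Suppose that $\mathcal E$ holds and $Z>0$. At a null or blind split, the prescribed coordinate is beaten by at most $p/(4q)+s\le p/(3q)$ coordinates. At an informative split, Condition 3 and statements 2 and 3 bound its score away from zero, while every null score is $O(L^{-2})$. It is then beaten by at most $s$ coordinates.

In either case the prescribed coordinate is a candidate with probability at least $q/p$. Given that it is, a better coordinate is also a candidate with probability at most
$$\frac p{3q}\cdot\frac{q-1}{p-k-1}\le\frac12 .$$
Let $Q(x,\ell,\omega)$ be the probability, over candidate sets, that the true path of $x$ begins with the prescribed path. We have shown that $Q\ge\{q/(2p)\}^{t+r}$ on $\mathcal E\cap\{Z>0\}$.

Set
$$f_T(x)=\frac{Z(x,\ell,\omega)}{|\mathcal L|\,Q(x,\ell,\omega)}$$
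if $x\in B$, $\mathcal E$ holds, and the path of $x$ begins with $(\ell,j_1,\dots,j_r)$ for some $\ell\in\mathcal L$ with $Z>0$. Otherwise set $f_T(x)=0$. This function is constant on nodes of depth $t+r$, and hence on leaves. Moreover,
$$f_T\le(8q)^{t+b}(2p/q)^{t+r}(2/p)^t=32^t8^b2^rp^rq^{b-r}=p^{c(B)+o(1)}.$$

For $x\in B$ we have $E_Tf_T(x)=E_{\ell,\omega}(1_{\mathcal E}Z)$, where $\ell$ is uniform on $\mathcal L$. Since $Z\le\exp\{O(L^2)\}$, removing $1_{\mathcal E}$ changes this quantity by $o(1)$ in mean square. It remains to show that $F(x)=E_{\ell,\omega}Z$ tends to one in mean square, uniformly over $x\in B$.

*Step 3: moments.* Reveal the responses and the subsample, and then reveal the columns in the order of the path. By (U), each factor of $Z$ has conditional mean one. Hence $EF(x)=1$.

Next, $EF(x)^2=E(ZZ')$, where $Z'$ uses an independent pair $(\ell',\omega')$ and the same training sample. Fix $\ell$ and $\ell'$, and let $g$ be the number of coordinates they share. Reveal the responses and both subsamples, then the columns in $\ell$, then the remaining columns in $\ell'$, and finally $j_1,\dots,j_r$. Bound each of the $g$ shared null factors of $Z'$ by $8q$. By (U), the product of all null factors of $ZZ'$ has mean at most $(8q)^g$.

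At a blind step, the two paths are at nodes $C$ and $C'$ and use the same column. Average the two factors over their independent tie-breakers. Given the past, we obtain functions $W,W'\in[0,8q]$ of fair signs, each with mean one. They depend on the respective in-bag units in $C$ and $C'$. Under the CART rule, they are invariant under permutations of units with equal responses. Their product always has conditional mean at most $8q$.

Take the type of a unit to be its response, and let $\delta=2^{1-t/2}$. Whether the overlap hypothesis of Lemma 2 holds is determined by the past. When it holds, the conditional mean of $WW'$ is at most $(8q)^{2\delta}$. The subcube $C\cap C'$ adds $t-g$ null constraints to each of $C$ and $C'$. Hence, if $g\le t/2$ and both trees satisfy statement 2, the overlap hypothesis holds at every blind step.

Insert the indicators of these overlap hypotheses and take conditional expectations from the last step backward. The complementary event contributes at most $\exp\{O(L^2)\}\cdot2e^{-L^3}$ when $g\le t/2$. We obtain
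$$E(ZZ'\mid\ell,\ell')\le\begin{cases}(8q)^{g+2s\delta}+o(1),&g\le t/2,\\(8q)^{g+s},&g>t/2.\end{cases}$$
Now $\Pr(g\ge i)\le(2t^2/p)^i$ and $16t^2q/p\le16/L^2$. Therefore
$$E(8q)^g\le1+o(1),\qquad E\big[(8q)^{g+s}1\{g>t/2\}\big]\le2(8q)^s(4/L)^t\to0 .$$
Also $(8q)^{2s\delta}\to1$. Thus $EF(x)^2\le1+o(1)$ uniformly in $x\in B$, as required. ∎

### S3. Deep trees impose their own penalty

Let $\Pi$ be the projection in $L_2(P)$ onto polynomials of degree at most $k/4$. Define the positive semidefinite kernel $H$ and the number $\theta$ by
$$H(x,x')=E_T\sum_{\text{leaves }C}(\Pi1_C)(x)\,(\Pi1_C)(x'),\qquad\theta=2^{-k}\sum_{i\le k/4}\binom ki .$$
Under Condition 2b, $\theta\to0$. Let $G_m$ and $G_H$ be the Gram matrices of $K_m$ and $H$ on the weighting sample.

**Lemma 4.** *Under Conditions 1 and 2b, for every splitting rule, $H(x,x)=\theta$ for all $x$. Moreover, uniformly over $d\in\mathbb R^n$,*
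$$d^\top G_md=\{1+o_P(1)\}\{d^\top G_Hd+(1-\theta)\|d\|^2\}.$$

*Proof.* Fix $x$ and a tree. For a leaf $C$, let $\epsilon_i=1$ if $x$ satisfies its $i$th constraint, and $\epsilon_i=-1$ otherwise. Then
$$(\Pi1_C)(x)=2^{-k}\sum_{I\subseteq\{1,\dots,k\},\ |I|\le k/4}\ \prod_{i\in I}\epsilon_i .$$
As $C$ runs over the leaves, $\epsilon$ runs once over $\{-1,1\}^k$. Orthogonality gives $H(x,x)=\theta$.

Let $\Gamma(x)$ be the set of coordinates on the path of $x$, and put $\rho_I(x)=E_T1\{I\subseteq\Gamma(x)\}$. Expanding the indicator of the leaf of $x$ gives
$$K_\infty(x,x')=2^{-k}\sum_I\rho_I(x)\chi_I(x)\chi_I(x').$$
We have $\sum_I\rho_I(x)=2^k$. If $I\subseteq\Gamma(x)$, the members of $I$ were candidates at distinct depths along the path, so $\rho_I(x)\le(2kq/p)^{|I|}$.

By Parseval's identity, the part of $K_\infty$ with degree greater than $k/4$ in $x'$ has squared $L_2(P\otimes P)$ norm at most $(2kq/p)^{k/4}$. The kernel $H$ is obtained by applying $\Pi$ to both arguments of $K_\infty$. Symmetry therefore gives
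$$\|K_\infty-H\|_{L_2(P\otimes P)}^2\le4(2kq/p)^{k/4}.$$
This is smaller than every power of $1/p$, because $kq/p=O(L^{-3})$ and $k\asymp L$. The matrix $G_\infty-G_H-(1-\theta)I_n$ has zero diagonal, so its expected squared Frobenius norm tends to zero. This proves the lemma for $m=\infty$. It also shows that $G_\infty\succeq I_n/2$ with probability tending to one.

For finite $m$ we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that the average of $m$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I_n$ and norm at most $b$ is within $\epsilon<1$ of $I_n$ in operator norm, except with probability $2n\exp\{-\epsilon^2m/(3b)\}$.

By Bernstein's inequality and a union bound, with probability tending to one every subcube of depth $k$ contains at most $2n2^{-k}+L^3$ weighting units. This number bounds the norm of the Gram matrix $G_T$ of any single tree. Condition on both samples, and apply the matrix Chernoff bound to $G_\infty^{-1/2}G_TG_\infty^{-1/2}$ with $b=4L^3(1+n2^{-k})$ and $\epsilon=L^{-1/4}$. The failure probability is at most $2n\exp(-L^{3/2}/12)$, which tends to zero. ∎

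For feasible weights, $\|d\|^2=\|w\|_{n,a}^2/n_a-1/n$. Add the constant $(1-\theta)/n$ to the objective in (1), apply Lemma 4, and rescale. This shows that
$$\Psi(\hat w)\le\{1+o_P(1)\}\inf_w\Psi(w),\qquad\Psi(w):=\zeta\,\mathrm{MMD}_H^2(w)+\|w\|_{n,a}^2, \tag{4}$$
where the infimum is over feasible weights and $\zeta=n_a/(1-\theta+\lambda n_a^2/2)$.

Under Condition 2a we instead put $H=K_m$, $\theta=1$ and $\zeta=2/(\lambda n_a)$, and (4) is immediate. In both cases, $H$ is independent of the weighting sample, and
$$H(x,x)=\theta,\qquad\bar\zeta\theta/n\to0,\qquad\zeta/\bar\zeta+\bar\zeta/\zeta=O_P(1). \tag{5}$$

### S4. From the kernel to the weights

**Lemma 5.** *Let $H$ be a kernel, independent of the weighting sample, for which (4) and (5) hold. Let $V$ be a fixed linear space of functions of $x^J$ that contains the constants. Let $w^\circ$ be the $L_2(P_a)$ projection of $w_a^*$ onto $V$, and put $e=w_a^*-w^\circ$ and $h=e\,dP_a/dP$. Suppose that $\bar\zeta\iint hHh\,dP\,dP=o_P(1)$.*

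*(a) We have $\|\hat w\|_{n,a}\le\|w^\circ\|_a+o_P(1)$ and $\langle\hat w,e\rangle_{n,a}=o_P(1)$.*

*(b) Suppose also that there are a constant $b$ and a function $g$ in the reproducing kernel Hilbert space of $H$, with $(H,g)$ independent of the weighting sample, such that $\|b+g-w^\circ\|_{L_2(P)}=o_P(1)$ and $\|g\|_H^2=o_P(\bar\zeta)$. Then $\|\hat w-w^\circ\|_{n,a}=o_P(1)$.*

*Proof.* (a) Under $P_a$, the function $w^\circ$ has mean one and $e$ has mean zero. Shift their sample values by constants of order $O_P(n^{-1/2})$ to obtain $\tilde w$ with sample mean one and $\tilde e$ with sample mean zero on $S_a$.

Let $\phi$ be a feature map for $H$, so that $\|\phi(x)\|^2=\theta$. For a fixed bounded $f$, a sample mean of $f\phi$ is within $O_P(\sqrt{\theta/n})$ of its expectation given $H$. Also,
$$\int\phi\,dP-\int w^\circ\phi\,dP_a=\int e\phi\,dP_a=\int h\phi\,dP.$$
It follows that both $\mathrm{MMD}_H(\tilde w)$ and $\|n_a^{-1}\sum_{i\in S_a}\tilde e_i\phi(X_i)\|$ are at most
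$$\Big\|\int h\phi\,dP\Big\|+O_P(\sqrt{\theta/n})=o_P(\zeta^{-1/2}).$$
Comparing $\hat w$ with $\tilde w$ in (4) gives $\Psi(\hat w)\le\|w^\circ\|_a^2+o_P(1)$. This proves the first claim and shows that $\zeta\,\mathrm{MMD}_H^2(\hat w)=O_P(1)$.

For fixed real $z$, the vector $\hat w+z\tilde e$ is feasible, and
$$\Psi(\hat w+z\tilde e)=\Psi(\hat w)+2z\langle\hat w,e\rangle_{n,a}+z^2\|e\|_a^2+o_P(1).$$
Applying (4) with both signs of $z$ gives $|\langle\hat w,e\rangle_{n,a}|\le|z|\,\|e\|_a^2/2+o_P(1)$. Since $z\ne0$ is arbitrary, the second claim follows.

(b) Constants are balanced exactly, so
$$\Big|\langle\hat w,b+g\rangle_{n,a}-\frac1n\sum_{i=1}^n\{b+g(X_i)\}\Big|\le\|g\|_H\,\mathrm{MMD}_H(\hat w)=o_P(1).$$
By independence and Markov's inequality, the empirical $L_2$ norm of $b+g-w^\circ$ is $o_P(1)$. The Cauchy–Schwarz inequality then lets us replace $b+g$ by $w^\circ$. Hence, in probability,
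$$\langle\hat w,w^\circ\rangle_{n,a}\to\int w^\circ dP=\langle w_a^*,w^\circ\rangle_a=\|w^\circ\|_a^2 .$$
Expanding $\|\hat w-w^\circ\|_{n,a}^2$ and using (a) completes the proof. ∎

### S5. Proofs of the main statements

**Proof of Theorem 3.1.** Take $V=V_\alpha$ in Lemma 5. The function $h$ is orthogonal to $V_\alpha$ in $L_2(P)$, so (3) applies. Under Condition 2a, this is the hypothesis of the lemma. Under Condition 2b we have $\Pi h=h$, so $H$ and $K_\infty$ have the same quadratic form at $h$, and the hypothesis again holds. Lemma 5(a) gives the first two claims. It follows that $\langle w_a^*-\hat w,e\rangle_{n,a}\to\Delta_a^2$. Since $\|e\|_{n,a}\to\Delta_a$, the Cauchy–Schwarz inequality gives the last claim. ∎

**Proof of Proposition 1.** Every proper cell costs at least $1-\gamma$, so $w_{a,\alpha}\equiv1$. At $\lambda=0$, Theorem 3.1 gives
$$\|\hat w-1\|_{n,a}^2=\|\hat w\|_{n,a}^2-1=o_P(1).$$
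Adding the optimality inequalities for two different penalties shows that the norm of a minimizer of (1) cannot increase with $\lambda$. The convergence is therefore uniform in $\lambda$. The claim about $\hat\tau$ follows from the Cauchy–Schwarz inequality and the law of large numbers. ∎

**Proof of Theorem 3.2.** Let $B$ be a cell with $c(B)<\alpha$. Take $f_T$ from Lemma 3 and put
$$g_B=\Pi E_Tf_T=E_T\sum_{\text{leaves }C}f_T(C)\,\Pi1_C .$$
Since $\Pi1_B=1_B$ and $\Pi$ is a contraction, $\|g_B-1_B\|_{L_2(P)}=o_P(1)$. The display expresses $g_B$ in the features that define $H$. Therefore
$$\|g_B\|_H^2\le E_T\sum_Cf_T(C)^2=2^kE_T\int f_T^2\,dP\le2^kp^{c(B)+o(1)}\int E_Tf_T\,dP=o_P(\bar\zeta).$$
By assumption, $w_{a,\alpha}$ is a constant plus a fixed linear combination of such indicators $1_B$. The same combination of the $g_B$ meets the requirements of Lemma 5(b), which gives convergence of the weights. Convergence of $\hat\tau$ follows from the Cauchy–Schwarz inequality and the law of large numbers. ∎

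**Proof of Theorem 3.3.** (a) Under (2), the four conditional probabilities of $(A,Y)$ are $\varepsilon$, $\pi-\varepsilon$, $\varepsilon$ and $1-\pi-\varepsilon$. They are affine in $\pi$, so a step that is blind for $A$ is blind for every response. The space $V_\alpha$ for any response is thus contained in the space for $R=A$. Theorem 3.1 and the Cauchy–Schwarz inequality give
$$\langle\hat w,w_a^*\rangle_{n,a}\le\|w_a^*\|_a^2-\Delta_a^2+o_P(1),$$
with $\Delta_a$ computed for $R=A$.

The weights do not use the outcomes of the weighting sample, and $\|\hat w\|_{n,a}=O_P(1)$. Hence $\langle\hat w,Y-\mu_a\rangle_{n,a}=o_P(1)$. Moreover, $\mu_1=\varepsilon w_1^*/\bar\pi_1$, $\mu_0=1-\varepsilon w_0^*/\bar\pi_0$ and $\int w_a^*\,dP=\|w_a^*\|_a^2$. Therefore
$$\tau-\hat\tau=\sum_{a=0}^1\frac\varepsilon{\bar\pi_a}\big\{\|w_a^*\|_a^2-\langle\hat w,w_a^*\rangle_{n,a}\big\}+o_P(1)\ge\varepsilon(\Delta_0^2+\Delta_1^2)-o_P(1).$$
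The constant is positive because $\alpha<\kappa$.

(b) A step that is informative for $A$ is informative for $R$. With costs computed for $R$, we thus have $w_a^*\in V_\kappa$, and so $w_{a,\alpha}=w_a^*$. Theorem 3.2 applies with $\alpha'=\kappa$. ∎

**Proof of Proposition 2.** The conditional means of $2A-1$, $2Y-1$ and their product are $\delta u$, $\delta v$ and $0$. Hence a step is informative for $(A,Y)$ exactly when it changes the mean of $A$ or of $Y$.

Suppose that a cell $B$ fixes the set of coordinates $I$, and let $j\notin I$. Then $E(X^jZ_i\mid X\in B)$ equals $\pm1$ if $\{1,\dots,i\}\setminus I=\{j\}$, and is zero otherwise. A nonempty signed sum of distinct powers of two is nonzero. A step is therefore informative for $A$ exactly when it completes a monomial of $u$, and for $Y$ exactly when it completes a monomial of $v$. In particular, the cost of a cell depends only on $I$, and $V_\alpha$ is spanned by monomials.

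Each of $u$ and $v$ has $(s+1)/2$ monomials. The order $1,\dots,s$ completes them at distinct steps, and makes every step informative for $(A,Y)$. Cells that fix all $s$ coordinates thus cost $s-\gamma(s+1)/2$ for either single response, and $s(1-\gamma)$ for the pair. Above this cost, Theorem 3.2 gives consistency.

Below this cost, $V_\alpha$ is orthogonal to $Z_s$ in $L_2(P)$. Let $\Pi_\alpha$ be the $L_2(P)$ projection onto $V_\alpha$. Since $dP_a/dP=1+\delta(2a-1)u$, the normal equations give
$$w_{a,\alpha}=1-\delta(2a-1)\Pi_\alpha(uw_{a,\alpha})=1-\delta(2a-1)\Pi_\alpha u+O(\delta^2).$$
Also, $\langle w_{a,\alpha},\mu_a\rangle_a=\frac12+\frac\delta2E(w_{a,\alpha}v)$. Hence
$$\tau_\alpha=-\delta^2E(v\,\Pi_\alpha u)+O(\delta^3).$$
The only monomial shared by $u$ and $v$ is $Z_s$, so $\tau_\alpha=O(\delta^3)$. The same calculation with the space of all functions of $x^J$ gives $\tau=-\delta^24^{-s}+O(\delta^3)$. There are finitely many possible spaces $V_\alpha$. A single sufficiently small $\delta$ therefore makes $\tau_\alpha\ne\tau$ for all of them that omit $Z_s$, and Theorem 3.2 gives inconsistency. ∎

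**The Gaussian kernel.** On the cube,
$$\exp(-\|x-x'\|^2/p)=\prod_{j=1}^p\Big\{\frac{1+e^{-4/p}}2+\frac{1-e^{-4/p}}2\,x^jx'^j\Big\}.$$
For $I\subseteq J$, the coefficient of $\chi_I(x)\chi_I(x')$ has order $p^{-|I|}$. Taking $H$ to be this kernel, we get $\|w_a^*\|_H^2=O(p^s)$. With $n^2\lambda=L$ and $\nu>s$, statements (4) and (5) hold with $\theta=1$, and $p^s=o(\bar\zeta)$. Apply Lemma 5(b), with $V$ the space of all functions of $x^J$ and $g=w_a^*$. This proves the claim in Section 4.4. ∎
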